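# Shifted variable metric methods without stored basis vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limited-memory variable metric methods account for $m$ outlying eigenvalues of the Hessian matrix by storing about $m$ vectors of length $N$. We show that each of these vectors can be replaced by one coordinate index, at a polylogarithmic cost in gradient evaluations and word length. The resulting methods are deterministic and store a constant number of vectors and, up to logarithmic factors, $m^2$ further numbers. Global complexity bounds are proved for strongly convex functions whose Hessian matrices have at most $m$ outlying eigenvalues, at either end of the spectrum. We assume either self-concordance, or that the Hessian matrix varies by a bounded factor and is Lipschitz continuous at the starting point. For the linear systems defining the direction vectors, we also prove that about $m^2$ bits are necessary if each system is to be solved with polylogarithmically many matrix-vector products.

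**Keywords**

Unconstrained minimization, shifted variable metric methods, limited-memory methods, outlying eigenvalues, global convergence, storage lower bounds

## 1 Introduction

Limited-memory variable metric (VM) methods, see [5], [13], [18], minimize a function $f:\mathcal R^N\to\mathcal R$ using a multiple of the unit matrix corrected on a subspace of small dimension $m$. The correction is described by a reduced matrix with $m^2$ entries and a basis with $mN$ entries. For large $N$, nearly all the storage is taken by the basis.

Vlček and Lukšan [18] studied the damage caused by discarding basis vectors. They tried several ways of reducing it, with little effect, and then introduced shifted VM methods. The simplest shifted update, for a step $s$ and a gradient difference $y$, is

$$H_+=\sigma I+\frac{\tilde s\tilde s^T}{\tilde s^Ty},\qquad \tilde s=s-\sigma y. \tag{1.1}$$

In this paper we modify (1.1) so that the basis need not be stored at all. The shift $\sigma I$ becomes a polynomial in the Hessian matrix, and the steps $s$ are coordinate vectors. Each basis vector $\tilde s$ is then determined by one integer. Any linear combination of them can be recovered from a number of gradient differences that does not depend on $m$.

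We denote by $g(x)$ and $G(x)$ the gradient and the Hessian matrix, by $x^\star$ the minimizer and by $f^\star$ the minimum value. The symbols $|\cdot|$ and $\|\cdot\|$ denote the Euclidean and spectral norms. All constants hidden in $O(\cdot)$ are absolute. For $1\le\kappa\le K$, let $\mathcal M(\kappa,K,m_-,m_+)$ be the class of symmetric $N\times N$ matrices with eigenvalues in $[1/K,K]$, of which at most $m_-$ are less than $1/\kappa$ and at most $m_+$ are greater than $1$. We call these eigenvalues outlying and set $m=m_-+m_+$.

The main result is Theorem 2.2. For a matrix of this class, any $T$ successive linear systems can be solved to accuracy $\delta$ using

$$O\big(\Lambda^2(m_++\sqrt\kappa\,(m_-+T))\big),\qquad \Lambda=\log(2NK/\delta),$$

matrix-vector products and $O(N+m^2\Lambda^2)$ numbers of $O(\Lambda^2)$ bits. Thus the outlying eigenvalues are paid for only once, and the storage of a few vectors suffices for $\sqrt N/\Lambda$ of them.

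A typical consequence is Corollary 3.1. Suppose that $W+\mu I\preceq G(x)\preceq 2W+LI$ for an unknown positive semidefinite matrix $W$ of rank $m$, and that $G$ is Lipschitz continuous at the starting point. Then, up to logarithmic factors, $m+\sqrt{L/\mu}\,\log(1/\varepsilon)$ gradients and $N+m^2$ stored numbers suffice for relative accuracy $\varepsilon$.

The conjugate gradient method also handles outlying eigenvalues with few vectors [1]. However, it pays for them again with every right-hand side, and its exact-arithmetic bounds do not carry over to finite precision [6], [10]. The method of [7] needs little storage and short words, but its bound is exponential in the number of separated clusters of eigenvalues. Nyström preconditioners [4] store an $N\times m$ matrix.

The closest work known to us is [2]. There, a randomized basis for deflating large eigenvalues is applied through fast transforms and matrix-vector products, without being formed. The idea of regenerating a basis is therefore not new. As far as we know, the following are new:

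- the deterministic selection of coordinates from residuals;
- the treatment of both ends of the spectrum with a proved word length;
- the resulting bounds for nonquadratic minimization;
- the lower bound on storage.

We also borrow coordinate steps from greedy quasi-Newton methods [15], which use the Hessian diagonal and a full matrix, and polynomially smoothed basis vectors from multigrid methods [17]. Our lower bound builds on the Wishart argument of [3]. Storage lower bounds for nonsmooth functions, a different problem, can be found in [8].

Section 2 describes the update and the solution of linear systems. Section 3 applies it to minimization. Section 4 shows that, for the linear systems, the $m^2$ term cannot be essentially reduced. The results are theoretical. The methods need bounds on the spectrum and extended precision, and no numerical experiments are reported.

## 2 Shifted update with coordinate steps

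In Sections 2.1–2.3 we assume that $A\in\mathcal M(\kappa,K,m_-,m_+)$, $2\le\kappa\le K$, and $0<\delta\le1/2$. We use the notation

$$\theta=\frac{\delta}{12NK},\qquad \ell=\lceil2\sqrt\kappa\log(1/\theta)\rceil,\qquad \gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Since $\gamma\le e^{-2/\sqrt\kappa}$, $1/\theta\ge24\kappa\ge48$ and $\log u\le\sqrt u$, one has

$$\gamma^\ell\le\theta^4,\qquad 2\ell+1\le1/\theta,\qquad \ell\le3\sqrt\kappa\log(1/\theta). \tag{2.1}$$

### 2.1 Determination of the shift matrix

Given vectors $z$ and $v$, consider Polyak's iteration [14]

$$z_{-1}=z_0=z,\qquad z_{j+1}=z_j+\gamma^2(z_j-z_{j-1})+(1+\gamma)^2(v-Az_j). \tag{2.2}$$

Set $t(\lambda)=1+\gamma^2-(1+\gamma)^2\lambda$ and define polynomials by

$$\varphi_{-1}=0,\quad\varphi_0=1,\quad\varphi_{j+1}=t\varphi_j-\gamma^2\varphi_{j-1},\qquad p_j=\varphi_j-\gamma^2\varphi_{j-1}.$$

Then $z_j-A^{-1}v=p_j(A)(z-A^{-1}v)$. An error added to one iterate appears $j$ steps later multiplied by $\varphi_j(A)$.

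**Lemma 2.1.** *Set $\rho(\lambda)=1$ for $0<\lambda<1/\kappa$, $\rho(\lambda)=\gamma$ for $1/\kappa\le\lambda\le1$ and $\rho(\lambda)=4\lambda$ for $\lambda>1$. Then $|\varphi_j(\lambda)|$ and $|p_j(\lambda)|$ are at most $(2j+1)\rho(\lambda)^j$.*

**Proof.** Let $u_1,u_2$ be the roots of $u^2-t(\lambda)u+\gamma^2$. For $1/\kappa\le\lambda\le1$ one has $|t|\le2\gamma$, so both roots have modulus $\gamma$. For $0<\lambda<1/\kappa$ one has $2\gamma<t<1+\gamma^2$, so both lie in $(0,1)$. For $\lambda>1$ both are negative, with modulus at most $|t|\le4\lambda$. From $\varphi_j=\sum_{i=0}^ju_1^iu_2^{j-i}$ we get $|\varphi_j|\le(j+1)\rho^j$. The bound for $p_j$ follows from $\gamma^2\le\rho$. □

A *sweep* consists of $\ell$ steps of (2.2), a restart from the result, and $\ell$ further steps. It uses $2\ell$ products with $A$ and returns

$$F(z,v)=Pz+\Sigma v,\qquad P=p_\ell(A)^2,\qquad \Sigma=(I-P)A^{-1}. \tag{2.3}$$

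The matrix $\Sigma$ is our shift. Owing to the restart, the matrices $P$ and $M=AP$ are positive semidefinite.

### 2.2 Basic properties

Let $\mathcal I$ be a list of distinct indices, and let $E$ be the matrix whose columns are the unit vectors $e_i$, $i\in\mathcal I$. The steps $E$ have gradient differences $AE$, and the shifted steps are $E-\Sigma AE=PE$. A regularized block form of (1.1) is therefore

$$H=\Sigma+PEC^{-1}E^TP,\qquad C=E^TME+\theta^2I. \tag{2.4}$$

For an empty list we set $H=\Sigma$. Without the term $\theta^2I$, the quasi-Newton conditions $HAE=E$ would hold exactly. By (2.3),

$$Hv=F(Ec,v),\qquad c=C^{-1}E^TF(v,0). \tag{2.5}$$

Thus $H$ can be applied by two sweeps, using only $\mathcal I$ and $C$. The first sweep determines a sparse starting point $Ec$ for the second, and the basis $PE$ is never formed.

The next lemma shows that any large entry of a residual identifies a useful coordinate.

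**Lemma 2.2.** *Let $|v|\le1$ and $r=v-AHv$. Denote by $\pi_i$ the $i$-th diagonal entry of $M-MEC^{-1}E^TM$. Then:*

*(a) $r_i^2\le K|r|\,\pi_i$ for every $i$;*

*(b) $\pi_i\le\theta^2$ for $i\in\mathcal I$;*

*(c) appending a new index $i$ to $\mathcal I$ multiplies $\det(C/\theta^2)$ by $1+\pi_i/\theta^2$.*

**Proof.** Set $D=A^{-1}-H$. By (2.3) and (2.4),

$$ADA=M-MEC^{-1}E^TM.$$

This is the Schur complement of $C$ in the positive semidefinite matrix $(E,I)^TM(E,I)+\mathrm{diag}(\theta^2I,0)$. Hence $D\succeq0$. Since $r=ADv$, the Schwarz inequality gives

$$r_i^2=\big((Ae_i)^TDv\big)^2\le(e_i^TADAe_i)(v^TDv)=\pi_i\,v^TA^{-1}r\le K|r|\,\pi_i.$$

From $E^TME=C-\theta^2I$ we obtain $E^TADAE=\theta^2I-\theta^4C^{-1}$, which yields (b). The Schur complement of $C$ in the enlarged reduced matrix equals $\theta^2+\pi_i$, which yields (c). □

### 2.3 Index adding strategy

The following algorithm keeps only $\mathcal I$ and $C$ between calls. Both are initially empty. The numbers $m_-$ and $m_+$ need not be known.

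**Algorithm 2.1** (solution of $Ax=v$ for $|v|\le1$).

1. Compute $u=F(v,0)$.
2. Solve $Cc=E^Tu$. Compute $x=F(Ec,v)$ and $r=v-Ax$.
3. Find an entry $r_i$ of largest modulus. If $|r_i|\le\delta/(2\sqrt N)$, return $x$.
4. Compute $Me_i=AF(e_i,0)$. Append $i$ to $\mathcal I$ and use the entries of $Me_i$ to border $C$ symmetrically according to (2.4). Go to Step 2.

Gradient differences do not give exact products, and a storage bound is meaningful only for numbers of bounded length. We therefore allow errors. A product $Az$ is called *$\eta$-accurate* if its error has norm at most $\eta(1+|z|)$. In addition, every computed vector, including $c$, may be rounded with an error of norm at most $\eta$. The errors are otherwise arbitrary. We set

$$\Gamma=\begin{cases}1/\theta&\text{if }m_+=0,\\(4K)^\ell/\theta&\text{otherwise,}\end{cases}\qquad\eta=\Gamma^{-24}. \tag{2.6}$$

**Lemma 2.3.** *Let the indices in $\mathcal I$ be distinct, and let $H$ be the exact matrix (2.4) for this list. The vectors $\hat x$, $\hat r$ computed in Step 2 satisfy*

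$$|\hat r-(v-A\hat x)|\le\theta,\qquad|\hat r-(v-AHv)|\le\theta. \tag{2.7}$$

*All entries of the computed vectors and of $C$ have modulus at most $\Gamma^{11}$.*

**Proof.** By Lemma 2.1 and (2.1), the norms of $\varphi_j(A)$ and $p_j(A)$, $j\le\ell$, are at most $\Gamma$. The same bound holds for $K$, $N$ and $2\ell$. Moreover, $\Gamma\ge48$, $\|P\|\le\Gamma^2$ and $\|C^{-1}\|\le\Gamma^2$.

Consider a sweep with $|z|,|v|\le\Gamma^a$, where $0\le a\le5$. Its exact iterates have norms at most

$$K|v|+\Gamma^2(|z|+K|v|)\le\Gamma^{a+4}.$$

While the computed iterates stay within distance $1$ of the exact ones, each step commits an error of at most $\eta\Gamma^{a+5}$. There are at most $\Gamma$ such errors, and each is subsequently multiplied by a matrix of norm at most $\Gamma^2$. By induction, the total error is at most $\eta\Gamma^{a+8}<1$.

Taking $a=0$, we see that $u$ has error at most $\eta\Gamma^8$. Each entry of $C$ is computed once, from one sweep and one product, with error at most $\eta\Gamma^{10}$. The stored matrix $\hat C$ therefore satisfies $\|\hat C-C\|\le\eta\Gamma^{11}$ and $\|\hat C^{-1}\|\le2\Gamma^2$. The exact vector $c$ has norm at most $\Gamma^4$, so

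$$|\hat c-c|\le2\Gamma^2(\eta\Gamma^8+\eta\Gamma^{15})+\eta\le\eta\Gamma^{18}.$$

Taking $a=5$ in the second sweep and using (2.5), we get

$$|\hat x-Hv|\le\eta\Gamma^{13}+\eta\Gamma^{20}\le\eta\Gamma^{21}.$$

The two errors in (2.7) are thus at most $\eta\Gamma^{10}$ and $\eta\Gamma^{23}$, and $\eta\Gamma^{23}=1/\Gamma\le\theta$. All iterates have norms at most $\Gamma^9+1$, which gives the last assertion. □

**Theorem 2.1.** *Apply Algorithm 2.1, with the accuracy (2.6), to any $T$ vectors of norm at most $1$. Each vector may depend on the earlier results. Then every call returns $x$ with $|Ax-v|\le\delta$. The total number $n$ of appended indices satisfies*

$$n\le5m_-+9\sqrt\kappa\,m_+\log(4K). \tag{2.8}$$

*The algorithm uses at most $(6\ell+2)(T+n)$ products and stores $O(N+n^2)$ numbers of $O(\log\Gamma)$ bits.*

**Proof.** If the test in Step 3 succeeds, then $|v-A\hat x|\le\delta/2+\theta\le\delta$ by (2.7).

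Suppose that it fails, so that $|\hat r_i|>\delta/(2\sqrt N)\ge2\theta$. By (2.7), the exact residual $r=v-AHv$ satisfies

$$|r_i|\ge\tfrac12|\hat r_i|,\qquad|r|\le\sqrt N|\hat r_i|+\theta\le\tfrac32\sqrt N|\hat r_i|.$$

Lemma 2.2(a) gives $\pi_i\ge|\hat r_i|/(6K\sqrt N)>\theta$. By (b) the index $i$ is new, so the indices remain distinct. By (c) and eigenvalue interlacing, after $n$ additions we have

$$\theta^{-n}\le\det(I+E^TME/\theta^2)\le\det(I+M/\theta^2)=\prod_\lambda\big(1+\lambda p_\ell(\lambda)^2/\theta^2\big), \tag{2.9}$$

where $\lambda$ runs over the eigenvalues of $A$.

We bound the factors using Lemma 2.1 and (2.1).

- An eigenvalue in $[1/\kappa,1]$ contributes at most $1+\theta^4$. All of these together contribute less than $1/\theta$.
- An eigenvalue below $1/\kappa$ contributes at most $1+\theta^{-4}\le\theta^{-5}$.
- An eigenvalue above $1$ contributes at most $1+K(4K)^{2\ell}\theta^{-4}\le(4K)^{2\ell}\theta^{-5}$.

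Taking logarithms in (2.9), we obtain

$$n<1+5m_-+5m_++6\sqrt\kappa\,m_+\log(4K).$$

This implies (2.8), because $n$ is an integer and $\sqrt\kappa\log(4K)>2$.

Every pass through Step 3 either ends a call or appends an index, which gives the number of products. The word length follows from Lemma 2.3. □

### 2.4 Outlying eigenvalues at both ends

Theorem 2.1 gives polylogarithmic word length when $m_+=0$ or $\kappa=2$. The general case is a composition of these two.

**Theorem 2.2.** *Let $B\in\mathcal M(\kappa,K,m_-,m_+)$, $0<\delta\le1/2$ and $\Lambda=\log(2NK/\delta)$. There is a deterministic method, given $\kappa$, $K$ and $\delta$, with the following properties. For any $T$ successively chosen vectors $v$ with $|v|\le1$, it returns vectors $x$ with $|Bx-v|\le\delta$. It uses in total*

$$O\big(\Lambda^2(m_++\sqrt\kappa\,(m_-+T))\big) \tag{2.10}$$

*products with $B$, which need only be $2^{-O(\Lambda^2)}$-accurate. It works with $O(1)$ vectors of length $N$ and $O(m^2\Lambda^2+1)$ further numbers, all of $O(\Lambda^2)$ bits. No vector of length $N$ is kept between calls.*

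**Proof.** Set

$$A_1=\tfrac12(B+I),\qquad A_2=B(B+I)^{-1}=I-\tfrac12A_1^{-1}.$$

Then $B=2A_2A_1$, $A_1\in\mathcal M(2,2K,0,m_+)$ and $A_2\in\mathcal M(2\kappa,2K,m_-,0)$. We run a separate copy of Algorithm 2.1 for each of these matrices.

The copy for $A_2$ has tolerance $\delta/2$. Let $\eta_2$ be its accuracy (2.6), so that $\log(1/\eta_2)=O(\Lambda)$. The copy for $A_1$ has tolerance $\delta_1=\eta_2/2\le\delta/(20K)$. For this copy, $\ell=O(\Lambda)$ and $\log\Gamma=O(\Lambda^2)$.

After scaling by a power of two, the copy for $A_1$ gives, for any $z$, a vector $u$ with $|A_1u-z|\le2\delta_1(1+|z|)$. Since $\|A_1^{-1}\|\le2$, the vector $z-u/2$ is an $\eta_2$-accurate product $A_2z$. All products with $A_2$ are computed in this way.

Given $v$, we first find $w$ with $|A_2w-v|\le\delta/2$. Then $|w|\le3K$. Next we solve $A_1x=w/2$. Since $\|A_2\|\le1$,

$$|Bx-v|\le|2A_1x-w|+|A_2w-v|\le10K\delta_1+\delta/2\le\delta.$$

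By Theorem 2.1, the copy for $A_2$ appends at most $5m_-$ indices. Hence the copy for $A_1$ is called $O(\sqrt\kappa\,\Lambda(T+m_-))$ times. It appends $O(m_+\Lambda)$ indices in total, and each call or addition costs $O(\Lambda)$ products with $B$. This proves (2.10) and the storage bound. □

For $g\ne0$, we can scale $g$ to have norm in $(1/2,1]$. The method then returns $d$ with $|Bd-g|\le2\delta|g|$. With the notation $|u|_B^2=u^TBu$, this implies

$$|d-B^{-1}g|_B\le2K\delta\,|B^{-1}g|_B. \tag{2.11}$$

## 3 Methods for unconstrained minimization

The methods of this section evaluate only gradients. Suppose that $\|G(z)-G(x)\|\le L_G|z-x|$ for $z$ near a fixed point $x$. For small $t>0$, the quotient

$$\big(g(x+tu)-g(x)\big)/t \tag{3.1}$$

differs from $G(x)u$ by at most $tL_G|u|^2/2$. Each product required in Theorem 2.2 thus costs one gradient. The vectors $u$ occurring there have norms at most $2^{O(\Lambda^2)}$. Therefore $t$ and the gradients need $O(\Lambda^2+\log(2+L_G))$ binary places. The constant $L_G$ affects only the word length.

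### 3.1 Hessian matrices varying by a bounded factor

**Assumption 3.1.** *The function $f$ is twice continuously differentiable, and $\|G(x)-G(x_1)\|\le L_G|x-x_1|$ for all $x$, where $x_1$ is the starting point. There are $\zeta\ge0$, $b>0$ and $0<\alpha\le1\le\beta$ such that $B=G(x_1)+\zeta I$ satisfies*

$$B/b\in\mathcal M(\kappa,K,m_-,m_+),\qquad\alpha B\preceq G(x)\preceq\beta B,\quad x\in\mathcal R^N.$$

*The numbers $L_G,\zeta,b,\alpha,\beta,\kappa,K$ are known.*

Set $\chi=\beta/\alpha$ and $\omega=\chi^{-1/2}$. We use Nesterov's iteration [12] in the metric $B$. Starting from $w_1=x_1$, it reads

$$z_k=\frac{x_k+\omega w_k}{1+\omega},\qquad x_{k+1}=z_k-\frac{d_k}\beta,\qquad w_{k+1}=(1-\omega)w_k+\omega z_k-\frac{d_k}{\beta\omega}. \tag{3.2}$$

The vector $d_k\approx B^{-1}g(z_k)$ is computed by Theorem 2.2 with $\delta=1/(12K\chi)$. The index lists and reduced matrices are retained from one iteration to the next.

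**Theorem 3.1.** *Let Assumption 3.1 hold, $0<\varepsilon\le1/2$ and $\Lambda=\log(2NK\chi)$. Method (3.2) finds $x$ with $f(x)-f^\star\le\varepsilon(f(x_1)-f^\star)$ using*

$$O\Big(\Lambda^2\big(m_++\sqrt\kappa\,m_-+\sqrt{\kappa\chi}\,\log(1/\varepsilon)\big)\Big)$$

*gradients and $O(N+m^2\Lambda^2)$ stored numbers. If points are stored relative to $x_1$ in units of $|g(x_1)|/b$, it suffices to use words of*

$$O\big(\Lambda^2+\log(1/\varepsilon)+\log(2+L_G|g(x_1)|/b^2)\big)$$

*bits.*

**Proof.** We may assume $g(x_1)\ne0$ and normalize so that $x_1=0$, $b=1$ and $|g(x_1)|=1$. We omit the index $k$.

Use the inner product $\langle u,u'\rangle=\beta u^TBu'$ with norm $|\cdot|_*$. In this metric the Hessian lies between $\omega^2$ and $1$, and the gradient at $z$ is $h=B^{-1}g(z)/\beta$. Define

$$\Psi^2=f(x)-f^\star+\tfrac12\omega^2|w-x^\star|_*^2.$$

First suppose that $d=\beta h$. Then $f(x_+)\le f(z)-|h|_*^2/2$. Expand $|w_+-x^\star|_*^2$, using the convexity of the squared norm and $\omega(w-z)=z-x$. The terms $|h|_*^2/2$ cancel, and we obtain

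$$\begin{aligned}\Psi_+^2\le{}&(1-\omega)\big[f(z)+\langle h,x-z\rangle-f^\star+\tfrac12\omega^2|w-x^\star|_*^2\big]\\&+\omega\big[f(z)+\langle h,x^\star-z\rangle+\tfrac12\omega^2|z-x^\star|_*^2-f^\star\big].\end{aligned}$$

The first bracket is at most $\Psi^2$ by convexity, and the second is nonpositive by strong convexity. Hence $\Psi_+\le(1-\omega/2)\Psi$.

Now let $e=d/\beta-h$ be the actual error. The squared norm of the gradient is at most $2(f-f^\star)$, so $\sqrt{f-f^\star}$ has Lipschitz constant $1/\sqrt2$. The error therefore increases $\Psi_+$ by at most $|e|_*$. Both $x$ and $w$ are within distance $\sqrt2\Psi/\omega$ of $x^\star$, so $|h|_*\le|z-x^\star|_*\le\sqrt2\Psi/\omega$. By (2.11),

$$|e|_*\le2K\delta|h|_*\le\omega\Psi/4.$$

Consequently $\Psi_+\le(1-\omega/4)\Psi$.

Set $\Delta=f(x_1)-f^\star$. Since $\Psi_1^2\le2\Delta$, after $T=\lceil2\sqrt\chi\log(8/\varepsilon)\rceil$ iterations we have $\Psi\le\sqrt{\varepsilon\Delta}/2$.

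It remains to allow for rounding in (3.2). All Hessian eigenvalues lie in $[1/(K\chi),K\chi]$. Thus $\Delta$, $1/\Delta$ and the norms of all vectors in (3.2) are at most $(2K\chi)^{O(1)}$. Absolute errors of size $\sqrt\varepsilon\,(2K\chi)^{-O(1)}$ then add at most $\omega\sqrt{\varepsilon\Delta}/8$ to $\Psi$ per iteration. By the contraction, they add at most $\sqrt{\varepsilon\Delta}/2$ in total. Theorem 2.2 and (3.1) complete the proof. □

In the following corollaries, $f$ satisfies the smoothness conditions of Assumption 3.1. The method is given the scalar bounds, but not the matrix $W$.

**Corollary 3.1.** *Let $W+\mu I\preceq G(x)\preceq2W+LI$ for all $x$, where $0<\mu\le L$ and $W\succeq0$ has rank at most $m$. Set $\Lambda=\log(2N(L+\|W\|)/\mu)$. Then relative accuracy $\varepsilon$ is reached with*

$$O\Big(\Lambda^2\big(m+\sqrt{L/\mu}\,\log(1/\varepsilon)\big)\Big)$$

*gradients and $O(N+m^2\Lambda^2)$ stored numbers.*

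**Proof.** Choose $\zeta=L$, so that $W+LI\preceq B\preceq2(W+LI)$. Assumption 3.1 holds with $b=2L$, $\kappa=2$, $K=2+\|W\|/L$, $m_-=0$, $m_+=m$, $\alpha=\mu/(2L)$ and $\beta=2$. □

For large $N$ and $\|W\|$, small $\varepsilon$ and $L\ge2\mu$, deterministic methods need both $m$ and $\sqrt{L/\mu}\log(1/\varepsilon)$ gradients up to constant factors. This holds even for quadratic functions and unlimited storage, see [3], [11]. In that range, giving up the basis costs at most a factor $O(\Lambda^2)$ in the worst-case number of gradients.

**Corollary 3.2.** *Let $Q=\zeta_0I+W$ be positive definite, where $W$ is symmetric of rank at most $m<N$. Suppose that $Q\preceq G(x)\preceq\kappa_0Q$ for all $x$, and set $\Lambda=\log(2N\kappa_0\|Q\|\|Q^{-1}\|)$. With $O(N+m^2\Lambda^2)$ stored numbers, relative accuracy $\varepsilon$ is reached using*

$$O\Big(\Lambda^2\sqrt{\kappa_0}\,\big(m+\kappa_0\log(1/\varepsilon)\big)\Big)$$

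*gradients. If $W\succeq0$, the factor $\sqrt{\kappa_0}$ can be omitted.*

**Proof.** In general take $\zeta=0$, $b=\kappa_0\zeta_0$, $\kappa=\beta=\kappa_0$ and $\alpha=1/\kappa_0$. By the minimax principle, $m_-$ and $m_+$ can be taken as the numbers of negative and positive eigenvalues of $W$.

If $W\succeq0$, take $\zeta=\kappa_0\zeta_0$. Then $Q\preceq B\preceq2\kappa_0Q$ and $B\succeq\zeta I$. We can use $b=2\zeta$, $\kappa=2$, $m_-=0$, $\beta=\kappa_0$ and $\alpha=1/(2\kappa_0)$.

In both cases $K=2\kappa_0\|Q\|\|Q^{-1}\|$ is admissible. □

The dependence on $\kappa_0$ in Corollary 3.2 is weaker than the $\sqrt{\kappa_0}$ attainable when $Q$ is known. We do not know whether this loss can be avoided with the same storage.

### 3.2 Self-concordant functions

We now allow the outlying eigenvectors to depend on $x$. For a standard self-concordant function we use two facts, see [12, Section 4.1]. If $\rho=|z-x|_{G(x)}<1$, then

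$$(1-\rho)^2G(x)\preceq G(z)\preceq(1-\rho)^{-2}G(x). \tag{3.3}$$

If $\lambda=|G(x)^{-1}g(x)|_{G(x)}<1$, then $|x-x^\star|_{G(x)}\le\lambda/(1-\lambda)$.

**Theorem 3.2.** *Let $f$ be standard self-concordant on $\mathcal R^N$, with $G(x)\in\mathcal M(\kappa,K,m_-,m_+)$ for all $x$, where $\kappa$ and $K$ are known. Set $\Delta=f(x_1)-f^\star$ and $\Lambda=\log(2NK)$. For $0<\varepsilon\le1/2$, a deterministic method finds $x$ with $f(x)-f^\star\le\varepsilon$ using*

$$O\Big(\Lambda^2\big[(1+\Delta)\big(m_++\sqrt\kappa\,(m_-+1)\big)+\sqrt\kappa\,\log(1/\varepsilon)\big]\Big)$$

*gradients. It stores $O(N+m^2\Lambda^2)$ numbers of $O(\Lambda^2+\log((2+\Delta)/\varepsilon))$ bits, points being stored relative to $x_1$.*

**Proof.** By (3.3), the quotient (3.1) can be used with $L_G=3K^{3/2}$ within distance $1/(10\sqrt K)$ of any point.

At the current point $x$, start with empty lists and solve $G(x)d=g(x)$ with $\delta=1/(200K)$. By (2.11), the relative error is at most $0.01$. Thus $\nu^2=g(x)^Td$ lies between $0.99\lambda^2$ and $1.01\lambda^2$.

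If $\nu\ge1/40$, set $x_+=x-d/(100\nu)$. This step has local norm $\rho\le0.0102$. By (3.3),

$$f(x_+)\le f(x)-\frac\nu{100}+\frac{\rho^2}{2(1-\rho)^2}\le f(x)-1.9\cdot10^{-4}.$$

There are therefore $O(\Delta)$ such steps.

Once $\nu<1/40$, fix $B=G(x)$ and retain the lists. Then $|x-x^\star|_B<0.026$. On the ball $|z-x^\star|_B\le0.03$, relation (3.3) gives $0.88B\preceq G(z)\preceq1.14B$. Starting from $z=x$, iterate $z_+=z-d$ with $d\approx B^{-1}g(z)$. One has

$$|z_+-x^\star|_B\le(0.14+0.0114)\,|z-x^\star|_B.$$

Since $f(z)-f^\star\le|z-x^\star|_B^2$ on this ball, $O(\log(1/\varepsilon))$ steps suffice.

All displacements from $x_1$ and all gradients have norms $O(\sqrt{K(1+\Delta)})$. Rounding to absolute accuracy $(\varepsilon/(K(2+\Delta)))^{O(1)}$ therefore preserves a decrease of $10^{-4}$ in the first phase. It also preserves a contraction factor $1/2$ in the second phase, until the required accuracy is reached. Summing (2.10) over the $O(1+\Delta)$ matrices gives the result. □

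## 4 Necessary storage

Theorem 2.2 retains about $m^2$ bits between calls, with only polylogarithmic dependence on $N$. We show that this cannot be essentially reduced, even with randomization and unlimited preprocessing. The result concerns the linear systems. It is not a lower bound for all minimization methods.

An *$(S,t)$-scheme* first maps a matrix $B$ to a string of $S$ bits. Given this string and a vector $v$, it then makes at most $t$ adaptively chosen exact products with $B$ and returns a vector $x$. Both stages may use common random bits and arbitrary measurable computations.

We call $W=XX^T$ a Wishart matrix of order $d$ if $X$ is a $d\times d$ matrix of independent standard normal entries. We use the following standard decomposition, see [9, Theorem 3.2.10]. For a fixed unit vector $x$,

$$Wx=\xi^2x+\xi w,\qquad W'=W-Wxx^TW/\xi^2. \tag{4.1}$$

Here $\xi^2$ has the $\chi^2_d$ distribution, $w$ is standard normal in $x^\perp$, and $W'$ is Wishart of order $d-1$ on $x^\perp$. These three objects are independent.

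Consider a deterministic procedure making products with a Wishart matrix $W$ of order $m$. We may assume that its vectors $x_1,x_2,\dots$ are orthonormal. Set $W_0=W$, and let $W_k$ arise from $W_{k-1}$ and $x_k$ by (4.1).

The matrix $W-W_k$ is determined by the first $k$ products. By induction, as in [3], $W_k$ is therefore Wishart on $\{x_1,\dots,x_k\}^\perp$ conditionally on these products. Also, $0\preceq W_k\preceq W$.

**Lemma 4.1.** *Let $E$ be a fixed $m\times n$ matrix with orthonormal columns, and set $R_k=W_kW^{-1}E$. If $1\le n\le m/8$ and $q\le m/8$, then*

$$\mathbb E\,\det(R_q^TR_q)^{-n}\le2^{m/4}e^{3n^2/2}.$$

**Proof.** We have $R_0=E$. With $x=x_{k+1}$, relation (4.1) gives

$$R_{k+1}=R_k-(x+w/\xi)\,x^TR_k.$$

In particular, $R_k$ is determined by the first $k$ products. Condition on them and set $d=m-k$, where $k<q$.

Choose an orthonormal basis $u_1,\dots,u_n$ of the range of $R_k$ such that $x^Tu_j=0$ for $j>1$. Write $u_1=cx+su$, where $c^2+s^2=1$ and $u$ is a unit vector orthogonal to $x_1,\dots,x_{k+1},u_2,\dots,u_n$. Only the first basis vector changes. Hence the Gram determinant is multiplied by

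$$\rho=|su-cw'/\xi|^2,$$

where $w'$ is the component of $w$ orthogonal to $u_2,\dots,u_n$. It is standard normal in dimension $d-n$. Note that $\rho>0$ almost surely, so the rank remains $n$.

Set $\nu=|w'|/\xi$ and let $\psi$ be the angle between $u$ and $w'$. These variables are independent, and

$$\rho\ge(s^2+c^2\nu^2)(1-|\cos\psi|)\ge\min(1,\nu^2)(1-|\cos\psi|).$$

One has $d-3n-1\ge m/2$. The moments of the $\chi^2$ distribution give

$$\mathbb E\,\nu^{-2n}=\prod_{i=1}^n\frac{d+2i-2}{d-n-2i}\le\Big(1+\frac{10n}m\Big)^n\le e^{10n^2/m}.$$

The variable $(1\pm\cos\psi)/2$ has the beta distribution with both parameters $(d-n-1)/2$. Therefore

$$\mathbb E\,(1\pm\cos\psi)^{-n}=\prod_{i=1}^n\frac{d-n-1-i}{d-n-1-2i}\le e^{2n^2/m}.$$

Bounding each maximum by a sum, we obtain $\mathbb E\,\rho^{-n}\le4e^{12n^2/m}$. Multiplying these conditional bounds over $q\le m/8$ steps gives the assertion. □

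**Theorem 4.1.** *Let $32\le m\le N$. Suppose that an $(S,t)$-scheme returns $x$ with $|Bx-v|\le m^{-9}$ with probability at least $2/3$, for every $B\in\mathcal M(1,m^8,0,m)$ and every unit vector $v$. Then*

$$S\ge\Big\lfloor\frac m{8(t+1)}\Big\rfloor^2\log_2m-m.$$

**Proof.** Set $n=\lfloor m/(8(t+1))\rfloor$. We may assume $n\ge1$. Let $W$ be Wishart of order $m$ and let $B=\mathrm{diag}(m^4W,I)$. A product with $B$ reduces to a product with $W$.

Call $W$ regular if $\|W\|\le m^4$ and $\|W^{-1}\|\le m^4$. In that case $B$ belongs to the stated class. We have $\mathbb E\,\mathrm{Tr}\,W=m^2$, and each diagonal entry of $W^{-1}$ is the reciprocal of a $\chi_1^2$ variable. Hence $W$ is regular with probability at least $1-m^{-2}-m^{-1/2}\ge3/4$.

Apply the scheme to $e_1,\dots,e_{2n}$. For regular $W$, Markov's inequality shows that at least $n$ of these calls succeed with probability at least $1/3$. We can thus fix the random bits so that, with probability at least $1/4$, $W$ is regular and at least $n$ calls succeed.

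Now fix a string of $S$ bits and a set $J\subset\{1,\dots,2n\}$ of size $n$. Run the second stage with this string on $e_j$, $j\in J$, allowing $t$ products in each call. Then multiply each returned vector by $B$. This is a deterministic procedure with at most $q=n(t+1)\le m/8$ products. We pad it to exactly $q$ orthonormal vectors.

Suppose that $W$ is regular and all these calls succeed. Then $e_j=Wz_j+r_j$, where $|r_j|\le m^{-9}$ and $z_j$ lies in the span of the queried vectors. Since $W_qz_j=0$,

$$|W_qW^{-1}e_j|=|W_qW^{-1}r_j|\le1/m.$$

Let $E$ have the columns $e_j$, $j\in J$. Hadamard's inequality gives $\det(R_q^TR_q)\le m^{-2n}$. By Lemma 4.1, this event has probability at most $2^{m/4}e^{3n^2/2}m^{-2n^2}$.

There are $2^S$ strings and at most $4^n$ sets $J$, so

$$\tfrac14\le2^{S+2n+m/4}\,e^{3n^2/2}\,m^{-2n^2}.$$

Taking logarithms and using $\log_2m\ge5$, we obtain $S\ge n^2\log_2m-m$. □

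Conversely, Theorem 2.2 gives such a scheme. In the first stage, supply right-hand sides until none causes a further index to be appended. This process ends by (2.8). The two lists and the two reduced matrices then form a string of $O(m^2\log^4N)$ bits, with which every system in Theorem 4.1 is solved by $O(\log^2N)$ products. For this class, the storage needed to solve each system with polylogarithmically many products is therefore $m^2$, up to powers of $\log N$.
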